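# A short proof of an oracle inequality for conditional kernel density estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bott and Kohler selected the two bandwidths of a conditional kernel density estimate by a combinatorial rule. They proved that the resulting $L_1$ risk is at most five times the best possible one, plus a term of order $\sqrt{\log n/n}$. We derive this theorem from one application of the classical Vapnik–Chervonenkis inequality. The argument also lowers the factor five to four and needs no restriction on the bandwidths.

*AMS classification:* Primary 62G07; secondary 62G20.

*Key words and phrases:* Bandwidth choice, conditional density, minimum distance estimate, Vapnik–Chervonenkis inequality.

## 1 Introduction

The $L_1$–error of a density estimate controls the errors of all probabilities computed from it, so it is a natural criterion for tuning the estimate. It cannot be observed. Nevertheless, the minimum distance principle of Yatracos (1985), developed into the combinatorial method by Devroye and Lugosi (1996, 1997, 2001), selects a nearly best member of a family of estimates. It compares each candidate with held-out data on the sets where one candidate exceeds another.

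Bott and Kohler (2014) carried this method over to the conditional density $f(\cdot,x)$ of a real random variable $Y$ given $X=x\in\mathbb R^d$. For kernel estimates $\hat f_\theta$ with bandwidths $\theta=(h,H)$ in any set $\mathcal P_n\subseteq[1/n,n]\times(0,\infty)$, their Theorem 1 says that the selected parameter $\hat\theta$ satisfies, for every $n>1$,

$$
\mathbf E\|\hat f_{\hat\theta}-f\|_1\le 5\inf_{\theta\in\mathcal P_n}\mathbf E\|\hat f_\theta-f\|_1+\frac2n+116\sqrt{\frac{\log n}{\lfloor n/2\rfloor}}+\frac{306}{\sqrt{\lfloor n/2\rfloor\log n}},
\tag{1}
$$

where

$$
\|g\|_1=\int\!\!\int|g(y,x)|\,dy\,\mathbf P_X(dx).
$$

Their proof combines a deterministic selection inequality with two uniform deviation bounds, each obtained by its own symmetrization and tail integration. The first bound transfers the error from the observed covariates to $\mathbf P_X$. It approximates $h$ on a grid, and this is where $h\in[1/n,n]$ is needed. The second controls the selection criterion by adapting empirical process arguments to responses that are not identically distributed.

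We know of no other proof of (1). The closest result is Theorem 6.1 of Li, Neykov and Balakrishnan (2021), who analyze the same rule for finitely many conditional densities by Hoeffding's inequality and a union bound. Their remainder term grows with the number of candidates, so it does not cover (1), where $\mathcal P_n$ may be a continuum.

The proof given here rests on three observations.

1. Since the estimates have mass at most one, it is enough to bound the integral of $(f-\hat f_{\hat\theta})_+$.
2. Attach to each observation a height drawn uniformly from $[0,f(Y,X)]$. Then $\|(f-\hat f_\theta)_+\|_1$ is the probability that this height is at least $\hat f_\theta(Y,X)$. These events are counted by the same argument as the sets in the selection criterion, so no approximation of the estimates is necessary.
3. The averages over the observed covariates that we must control are conditional expectations of an ordinary empirical measure. Jensen's inequality therefore reduces both deviation bounds to one bound for identically distributed data.

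The individual tools are known. The uniform height is the device behind the rejection method (cf. Devroye (1986), Section II.3), and it also appears in entropy bounds for classes of graphs (cf. Pollard (1984), Chapter II). Lemma 1 below is a one-sided variant of the selection inequality of Devroye and Lugosi. The counting argument in Lemma 2 is the one Bott and Kohler use in their Lemma 3, and it goes back to Devroye and Lugosi (1997). Lemma 3 is the inequality of Vapnik and Chervonenkis (1971). All three lemmas are proved in full.

We write $a_+=\max\{a,0\}$, $\mathbb 1_A$ for the indicator of a set $A$, $\#A$ for its cardinality, $\|x\|$ for the Euclidean norm and $\log$ for the natural logarithm.

Section 2 defines the estimate and states the theorem. Section 3 contains the proofs.

## 2 Main results

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $\mathbb R^d\times\mathbb R$. Let $f:\mathbb R\times\mathbb R^d\to[0,\infty)$ be a measurable function such that $f(\cdot,x)$ is a density of $Y$ given $X=x$. Put $m=\lfloor n/2\rfloor$. The first $m$ observations are the testing data, and the others are the learning data.

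For $\theta=(h,H)\in\Theta:=(0,\infty)^2$, the conditional kernel estimate built from the learning data with the naive kernel $\frac12\mathbb 1_{[-1,1]}$ is

$$
\hat f_\theta(y,x)=\frac{\#\{j>m:\ \|x-X_j\|\le H,\ |y-Y_j|\le h\}}{2h\cdot\#\{j>m:\ \|x-X_j\|\le H\}},
\tag{2}
$$

with $0/0=0$. In particular, $\hat f_\theta\ge0$ and $\int\hat f_\theta(y,x)\,dy\le1$ for all $x$.

Fix a nonempty set $\mathcal P_n\subseteq\Theta$. Define

$$
A_i(\theta_1,\theta_2)=\{y\in\mathbb R:\ \hat f_{\theta_1}(y,X_i)>\hat f_{\theta_2}(y,X_i)\}
$$

and

$$
\Delta(g)=\sup_{\theta_1,\theta_2\in\mathcal P_n}\left|\frac1m\sum_{i=1}^m\left(\int_{A_i(\theta_1,\theta_2)}g(y,X_i)\,dy-\mathbb 1_{A_i(\theta_1,\theta_2)}(Y_i)\right)\right|.
$$

The rule of Bott and Kohler minimizes $\Delta(\hat f_\theta)$ over $\mathcal P_n$, up to $1/n$ if the infimum is not attained. Accordingly, let $\hat\theta\in\mathcal P_n$ be any measurable function of the sample with

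$$
\Delta(\hat f_{\hat\theta})\le\inf_{\theta\in\mathcal P_n}\Delta(\hat f_\theta)+\frac1n.
\tag{3}
$$

**Theorem 1** *For every $n>1$ and every nonempty $\mathcal P_n\subseteq(0,\infty)^2$,*

$$
\mathbf E\|\hat f_{\hat\theta}-f\|_1\le4\inf_{\theta\in\mathcal P_n}\mathbf E\|\hat f_\theta-f\|_1+\frac2n+43\sqrt{\frac{\log n}{\lfloor n/2\rfloor}}.
$$

**Remark 1.** The estimate is the one in (1), and the right-hand side is smaller than that of (1). Hence Theorem 1 contains the theorem of Bott and Kohler, including its constants.

## 3 Proofs

We begin with a deterministic inequality for the empirical norm

$$
\|g\|_{1,m}=\frac1m\sum_{i=1}^m\int|g(y,X_i)|\,dy.
$$

**Lemma 1** *For every $\theta\in\mathcal P_n$,*

$$
\|(f-\hat f_{\hat\theta})_+\|_{1,m}\le2\|f-\hat f_\theta\|_{1,m}+2\Delta(f)+\frac1n.
$$

**Proof.** All real numbers $a,b,c$ satisfy

$$
(a-c)_+\le|a-b|+(a-c)\,\mathbb 1_{\{b>c\}}.
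$$

Indeed, if $b\le c$ then $(a-c)_+\le(a-b)_+$, and if $b>c$ then $(a-c)_+-(a-c)=(c-a)_+\le(b-a)_+$. Taking $a=f$, $b=\hat f_\theta$, $c=\hat f_{\hat\theta}$ and integrating, we obtain

$$
\begin{aligned}
\|(f-\hat f_{\hat\theta})_+\|_{1,m}
&\le\|f-\hat f_\theta\|_{1,m}+\frac1m\sum_{i=1}^m\int_{A_i(\theta,\hat\theta)}(f-\hat f_{\hat\theta})(y,X_i)\,dy\\
&\le\|f-\hat f_\theta\|_{1,m}+\Delta(f)+\Delta(\hat f_{\hat\theta}).
\end{aligned}
$$

By (3) and the triangle inequality,

$$
\Delta(\hat f_{\hat\theta})\le\Delta(\hat f_\theta)+\frac1n\le\|f-\hat f_\theta\|_{1,m}+\Delta(f)+\frac1n.\qquad\square
$$

**Proof of Theorem 1.** Until the last sentence we condition on the learning data, so that the functions $\hat f_\theta$, $\theta\in\Theta$, are fixed.

*Step 1: One class of sets.* Let $U_1,\dots,U_m$ be uniform on $[0,1]$, independent of each other and of the sample. The points

$$
Z_i=\big(X_i,\ Y_i,\ U_i\,f(Y_i,X_i)\big),\qquad i=1,\dots,m,
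$$

are independent and identically distributed in $\mathcal Z=\mathbb R^d\times\mathbb R\times[0,\infty)$. Denote their distribution by $\nu$ and their empirical distribution by $\nu_m$. The substitution $t=u\,f(y,X_i)$ shows that, for Borel sets $C\subseteq\mathcal Z$,

$$
\bar\nu_m(C):=\frac1m\sum_{i=1}^m\int\!\!\int_0^{f(y,X_i)}\mathbb 1_C(X_i,y,t)\,dt\,dy=\mathbf E\{\nu_m(C)\mid X_1,\dots,X_m\}.
\tag{4}
$$

Let $\mathcal C$ consist of all sets

$$
\begin{aligned}
A(\theta_1,\theta_2)&=\{(x,y,t)\in\mathcal Z:\ \hat f_{\theta_1}(y,x)>\hat f_{\theta_2}(y,x)\},\\
B(\theta_1)&=\{(x,y,t)\in\mathcal Z:\ \hat f_{\theta_1}(y,x)>t\}
\end{aligned}
$$

with $\theta_1=(h_1,H_1)$ and $\theta_2=(h_2,H_2)$ in $\Theta$. Put

$$
S=\sup_{C\in\mathcal C}|\nu_m(C)-\nu(C)|,\qquad \bar S=\sup_{C\in\mathcal C}|\bar\nu_m(C)-\nu(C)|.
$$

By (4) and Jensen's inequality, $\mathbf E\bar S\le\mathbf ES$. Lemmas 2 and 3 below (with Remark 2 for measurability) then give

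$$
\mathbf E\bar S\le\mathbf ES\le\sqrt{\frac{18\log n}{m}}.
\tag{5}
$$

*Step 2: The two deviations.* By (4), the expression inside the absolute value in $\Delta(f)$ equals $(\bar\nu_m-\nu_m)(A(\theta_1,\theta_2))$. Hence

$$
\Delta(f)\le S+\bar S.
\tag{6}
$$

For $C=B(\theta)$, the inner integral in (4) equals $\min\{f,\hat f_\theta\}=f-(f-\hat f_\theta)_+$, evaluated at $(y,X_i)$. Thus

$$
\bar\nu_m(B(\theta))=1-\|(f-\hat f_\theta)_+\|_{1,m},
$$

and taking expectations yields $\nu(B(\theta))=1-\|(f-\hat f_\theta)_+\|_1$. Therefore, simultaneously for all $\theta\in\Theta$,

$$
\|(f-\hat f_\theta)_+\|_1\le\|(f-\hat f_\theta)_+\|_{1,m}+\bar S.
\tag{7}
$$

*Step 3: Conclusion.* Fix $\theta\in\mathcal P_n$. The first inequality below holds because $|a|=2a_+-a$ and $\int(f-\hat f_{\hat\theta})(y,x)\,dy\ge0$. The second is (7) at $\hat\theta$, and the third follows from Lemma 1 and (6):

$$
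\begin{aligned}
\|f-\hat f_{\hat\theta}\|_1
&\le2\|(f-\hat f_{\hat\theta})_+\|_1\\
&\le2\|(f-\hat f_{\hat\theta})_+\|_{1,m}+2\bar S\\
&\le4\|f-\hat f_\theta\|_{1,m}+4S+6\bar S+\frac2n.
\end{aligned}
$$

By (5) and $10\sqrt{18}<43$, the conditional expectation of the last line is at most

$$
4\|f-\hat f_\theta\|_1+43\sqrt{\frac{\log n}{m}}+\frac2n.
$$

Averaging over the learning data and then taking the infimum over $\theta\in\mathcal P_n$ proves the theorem. $\square$

**Remark 2.** The suprema $S$ and $\bar S$ may be restricted to the countable subclass of $\mathcal C$ with rational bandwidths. To see this, approximate $h_1,H_1,h_2,H_2$ from above by rationals $h_1',H_1',h_2',H_2'$ with $h_1'/h_2'\ge h_1/h_2$. At a fixed point $(x,y,t)$, the numbers $a=h_1\hat f_{\theta_1}(y,x)$ and $b=h_2\hat f_{\theta_2}(y,x)$ do not change when the bandwidths increase slightly. Membership in the approximating sets thus eventually reads $a>(h_1'/h_2')\,b$ and $a>h_1't$, respectively. Since $\lambda\mapsto\mathbb 1_{\{a>\lambda c\}}$ is right-continuous for $c\ge0$, the indicators converge pointwise, and dominated convergence applies.

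It remains to justify the second inequality in (5). We say that a set $C$ *picks out* the index set $\{i:z_i\in C\}$ from points $z_1,\dots,z_m$.

**Lemma 2** *From any $m$ points $z_i=(x_i,y_i,t_i)\in\mathcal Z$, the members of $\mathcal C$ pick out at most $n^9/2$ different index sets.*

**Proof.** The numbers $|y_i-Y_j|$, $i\le m<j$, cut the $h$–axis into at most $m(n-m)+1$ intervals on which all indicators $\mathbb 1_{\{|y_i-Y_j|\le h\}}$ are constant. The numbers $\|x_i-X_j\|$ do the same for the $H$–axis. By (2), this partitions $\Theta$ into at most $M=(m(n-m)+1)^2$ cells, on each of which the vector $\big(h\hat f_{(h,H)}(y_i,x_i)\big)_{i\le m}$ is constant.

Let $\theta_1$ and $\theta_2$ range over cells with vectors $(a_i)$ and $(b_i)$. Then

$$
z_i\in A(\theta_1,\theta_2)\iff a_i>\frac{h_1}{h_2}\,b_i,
\qquad
z_i\in B(\theta_1)\iff a_i>h_1t_i.
$$

In either case the index set shrinks as a single number, $h_1/h_2$ or $h_1$, grows. So it takes at most $m+1$ values. For $n\ge2$ we have $m+1\le n$ and $m(n-m)+1\le n^2/2$. The total number of index sets is therefore at most

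$$
(m+1)(M^2+M)\le2n\,(n^2/2)^4\le n^9/2.\qquad\square
$$

The last lemma and its proof are standard (cf. Devroye and Lugosi (2001), Chapter 3).

**Lemma 3** *Let $\nu_m$ be the empirical distribution of independent random variables $Z_1,\dots,Z_m$ with common distribution $\nu$. If a countable class $\mathcal D$ of measurable sets picks out at most $N$ index sets from any $m$ points, then*

$$
\mathbf E\sup_{C\in\mathcal D}|\nu_m(C)-\nu(C)|\le\sqrt{\frac{2\log(2N)}{m}}.
$$

**Proof.** Put $s_C=2\cdot\mathbb 1_C-1$. Let $(Z_i')$ be an independent copy of $(Z_i)$, and let $(\sigma_i)$ be independent uniform signs, independent of both. By Jensen's inequality, and because exchanging $Z_i$ and $Z_i'$ preserves the joint distribution,

$$
\begin{aligned}
m\,\mathbf E\sup_{C\in\mathcal D}|\nu_m(C)-\nu(C)|
&\le\frac12\,\mathbf E\sup_{C\in\mathcal D}\Big|\sum_{i=1}^m\sigma_i\big(s_C(Z_i)-s_C(Z_i')\big)\Big|\\
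&\le\mathbf E\sup_{C\in\mathcal D}\Big|\sum_{i=1}^m\sigma_is_C(Z_i)\Big|.
\end{aligned}
$$

Call the last supremum $W$. Given $(Z_i)$, it is the maximum of at most $2N$ sums $\sum_i\sigma_iv_i$ with $v\in\{-1,1\}^m$. Hence, for $\lambda>0$,

$$
e^{\lambda\mathbf EW}\le\mathbf Ee^{\lambda W}\le2N(\cosh\lambda)^m\le2Ne^{m\lambda^2/2}.
$$

The choice $\lambda=\sqrt{2\log(2N)/m}$ gives $\mathbf EW\le\sqrt{2m\log(2N)}$. $\square$

## References

[1] Bott, A.-K. and Kohler, M. (2014). Adaptive estimation of a conditional density. Preprint, Technische Universität Darmstadt, December 16, 2014.

[2] Devroye, L. (1986). *Non-Uniform Random Variate Generation.* Springer-Verlag, New York.

[3] Devroye, L. and Lugosi, G. (1996). A universally acceptable smoothing factor for kernel density estimates. *Annals of Statistics*, **24**, pp. 2499–2512.

[4] Devroye, L. and Lugosi, G. (1997). Nonasymptotic universal smoothing factors, kernel complexity and Yatracos classes. *Annals of Statistics*, **25**, pp. 2626–2637.

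[5] Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer-Verlag, New York.

[6] Li, M., Neykov, M. and Balakrishnan, S. (2021). Minimax optimal conditional density estimation under total variation smoothness. arXiv:2103.07095.

[7] Pollard, D. (1984). *Convergence of Stochastic Processes.* Springer-Verlag, New York.

[8] Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, **16**, pp. 264–280.

[9] Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, **13**, pp. 768–774.
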